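\documentclass{llncs}

\usepackage{amsmath,amssymb}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dr}{dr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb E}

\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}

\title{\bf Supporting GENP on General Inputs with Toeplitz-like Multipliers: a Threshold at Displacement Rank $\Theta(n/\log n)$ for $n=2^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $n$ be a power of two. We prove that polynomially conditioned random pre- and post-multipliers of displacement rank at most $r$ can make polynomial growth likely in Gaussian elimination with no pivoting, for each real $n\times n$ input of condition number at most $n$, if and only if $r=\Omega(n/\log n)$. Below this threshold the best worst-case growth of such multipliers is $\exp(\sqrt{n/r})$, up to logarithmic factors in the exponent. For $r=o(n/\log^2n)$ a single such input defeats all these multipliers, even those chosen with knowledge of the input.
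\end{abstract}

\section{Introduction}

Gaussian elimination with no pivoting ({\em GENP}) is numerically safe when all leading blocks of its input are well conditioned. Pan, Qian and Yan \cite{PQY13} showed that a Gaussian multiplier is likely to give this property to any well conditioned matrix $A$. Growth bounds for Haar orthogonal multipliers followed in \cite{DGR23}, and Urschel \cite{U26} found the optimal exponent. A dense multiplier, however, costs as much as the elimination and destroys Toeplitz structure. For this reason \cite{PQY13} proposed circulant multipliers, reported successful tests, and asked for a proof.

Pan and Zhao \cite{PZ17} exhibited inputs on which a single circulant multiplier fails. This left many natural repairs open. One can multiply on both sides, $A\to FAH$. One can use products of circulant and skew-circulant matrices, or the triangular Toeplitz multipliers of \cite{KS91}. The first two options are singled out in \cite[Section 1.4]{PQY15} as having neither known hard inputs nor formal support. All these multipliers have small {\em displacement rank}, which is what makes them fast and lets them preserve Toeplitz-like structure.

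We show that no such repair works for general inputs, and we find the displacement rank at which multipliers begin to work. Throughout, inputs and multipliers are real and $n$ is a power of two. Write $N=n/r$, where $r\ge1$ bounds the displacement ranks of $F$ and $H$. For inputs with condition number at most $n$ and for polynomially conditioned multipliers, our results are as follows.

\begin{itemize}
\item If $N/\log n\to\infty$, then for {\em every} joint distribution of $F$ and $H$ some input has growth at least $\exp(c\sqrt{N\log n})$ with probability at least $1-e^{-n}$ (Theorem \ref{thlow}).
\item Multipliers made of Gaussian circulant blocks are likely to keep the growth of any fixed input below $n^C\exp(C\sqrt{N\log n\,\log(2+N/\log n)})$ (Theorem \ref{thup}). So polynomial growth is attainable exactly when $r=\Omega(n/\log n)$ (Corollary \ref{cothr}).
\item If $N/\log^2n\to\infty$, then one input has growth at least $\exp(c(N\log n)^{1/3})$ under {\em all} pairs of multipliers at once (Theorem \ref{thall}). For this input neither resampling nor any search among structured multipliers can help.
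\end{itemize}

The lower bounds persist, with other logarithmic factors, for inputs whose condition number is bounded by an absolute constant. They come from the leading block of order $n/2$, so they also apply to recursive block elimination by halves. In particular, a random product of Toeplitz and Hankel matrices and their inverses needs $\Omega(n/\log n)$ factors to support GENP on general inputs. Our hard inputs are general matrices, and we make no negative claim about Toeplitz inputs.

Both directions rest on diagonal scaling in the frequency domain. Scaling by $e^{tx}$, where $x$ is the frequency variable, changes the logarithmic volume of a structured subspace by a linear term plus $O(rt^2)$. A suitable input gains order $n$ from this scaling, which allows $t$ of order $\sqrt{n/r}$. For the upper bound we show that our subspaces do resist scaling this strongly.

Several ingredients are borrowed. Exponential weights and the comparison of open and closed chains are familiar from the study of nonnormal matrices \cite{HN96,TE05}. We use the singular value bounds of Beckermann and Townsend \cite{BT17}. Lemma \ref{lescale} is a form of the relation between structured singular values and diagonal scaling in control theory \cite{D82,M93}. Lemma \ref{lezero} belongs to the line of estimates begun in \cite{D88}.

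\section{Definitions and basic facts}

\subsection{Norms, singular values, and volumes}

Logarithms are natural. $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, which may change from line to line. We write $\|Y\|$ and $\|Y\|_F$ for the spectral and Frobenius norms, $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$ for the singular values, $\kappa(Y)$ for the condition number, and $Y_{k,l}$ for the leading $k\times l$ block. Complex matrices occur only in the proof of Theorem \ref{thup} and its lemmas.

The {\em volume} of a matrix $V$ with $k$ columns is $\vol(V)=\det(V^*V)^{1/2}$. If $U$ also has $k$ columns, then
\begin{equation}\label{eqvol}
\vol(YV)\le\vol(V)\prod_{i\le k}\sigma_i(Y),\qquad
|\det(U^*V)|\le\vol(U)\vol(V).
\end{equation}

\subsection{Displacement rank}

Displacement ranks go back to \cite{KKM79}. We use a version that covers Toeplitz and Hankel structure together. Let $Z$ be the $n\times n$ cyclic shift, and put
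\[
X=(Z+Z^T)/2,\qquad \dr(Y)=\rank(XY-YX).
\]

\begin{fact}\label{fadr}
(i) $\dr(Y^T)=\dr(Y)$, and $\dr(Y^{-1})=\dr(Y)$ for nonsingular $Y$.

(ii) $\dr(Y+Y')$ and $\dr(YY')$ are at most $\dr(Y)+\dr(Y')$.

(iii) $\dr(Y)\le2\rank(ZY-YZ)$.

(iv) Toeplitz and Hankel matrices satisfy $\dr(Y)\le4$.
\end{fact}
\begin{proof}
Parts (i) and (ii) are commutator identities. Part (iii) follows from $Z^TY-YZ^T=-Z^T(ZY-YZ)Z^T$. For Toeplitz $Y$ the matrix $ZY-YZ$ vanishes outside its first row and last column. The Hankel case follows because the reversal matrix commutes with $X$. \qed
\end{proof}

The customary shift operators differ from $Z$ or $Z^T$ in at most one entry. Hence a Toeplitz-like or Hankel-like matrix of displacement rank $\rho$ in the customary sense has $\dr(Y)\le2\rho+4$.

\subsection{Leading blocks, growth, and GENP}

For a nonsingular $n\times n$ matrix $B$ define
\[
\gamma(B)=\|B\|\max_{1\le k\le n}\|B_{k,k}^{-1}\|\ge1,
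\]
with $\gamma(B)=\infty$ if a leading block is singular. This quantity governs local safety in \cite{PQY13}. Up to powers of $\kappa(B)$ it equals the growth of the Schur complements produced by GENP.

\begin{fact}\label{fagrowth}
If $S$ is the Schur complement of a nonsingular block $B_{k,k}$ in $B$, then
\[
\|S\|\le(1+\gamma(B))\|B\|,\qquad \|B_{k,k}^{-1}\|\le\|B^{-1}\|+\|B^{-1}\|^2\|S\|.
\]
\end{fact}
\begin{proof}
The first bound follows from the formula for $S$. For the second, $B_{k,k}^{-1}$ is the Schur complement of the trailing block $S^{-1}$ in $B^{-1}$. \qed
\end{proof}

\begin{definition}\label{defsup}
Random pairs $(F,H)$ of nonsingular $n\times n$ matrices, one pair for each power of two $n$, {\em support GENP} if there is a constant $a$ such that, for all large $n$ and every fixed $A$ with $\kappa(A)\le n$,
\[
\Pr\{\max(\kappa(F),\kappa(H),\gamma(FAH))\le n^a\}\ge1/2.
\]
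\end{definition}

In Sections \ref{sdet} and \ref{slow} we fix $k=n/2$ and assume that $F$ and $H$ are nonsingular, with $\dr(F),\dr(H)\le r$ and $r\ge1$. Let $U$ and $V$ be orthonormal bases for the spans of the first $k$ columns of $F^T$ and of $H$. Put
\[
P_U=UU^T,\qquad P_V=VV^T,\qquad M=U^TAV.
\]

\begin{fact}\label{fared}
$\kappa(F)\kappa(H)\gamma(FAH)\ge\|A\|/\sigma_k(M)$.
\end{fact}
\begin{proof}
We have $(FAH)_{k,k}=(F_{k,n}U)M(V^TH_{n,k})$. So the least singular value of this block is at most $\|F\|\,\|H\|\sigma_k(M)$. Also $\|FAH\|\ge\|A\|/(\|F^{-1}\|\,\|H^{-1}\|)$. \qed
\end{proof}

\section{Volumes and determinants of structured products (deterministic estimates)}\label{sdet}

\subsection{The subspaces defined by a structured multiplier}

Let ${\bf w}_1,\dots,{\bf w}_n$ be real orthonormal eigenvectors of $X$, with the nondecreasing eigenvalues $x_i=-\cos(2\pi\lfloor i/2\rfloor/n)$. Let $\Pi_m$ be the orthogonal projector onto the first $m$ of them. For $0\le\alpha\le\beta\le\pi$ we have $\cos\alpha-\cos\beta\ge2(\beta-\alpha)^2/\pi^2$. Therefore
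\begin{equation}\label{eqgap}
x_{m+a+1}-x_m\ge2a^2/n^2.
\end{equation}

\begin{lemma}\label{ledecay}
Suppose $\dr(Y)\le\rho$, $a\ge1$ is an integer, $m+a\le n$, and $0<\epsilon\le1/2$. Then each of $(I-\Pi_{m+a})Y\Pi_m$ and $\Pi_mY(I-\Pi_{m+a})$ has at most $C\rho\log(2n/a)\log(1/\epsilon)$ singular values above $\epsilon\|Y\|$.
\end{lemma}
\begin{proof}
The following bound is proved in \cite{BT17}. If $X_1$ and $X_2$ are symmetric, with spectra in $[\alpha,\beta]$ and $[-\beta,-\alpha]$ for $\alpha>0$, and if $\rank(X_1W-WX_2)\le\rho$, then
\[
\sigma_{1+\rho j}(W)\le4\exp(-\pi^2j/\log(4\beta/\alpha))\,\|W\|.
\]
Apply it to the first block, taking for $X_1$ and $X_2$ the corresponding restrictions of a shift of $X$. By (\ref{eqgap}) we can take $\alpha=a^2/n^2$ and $\beta=2$. Transposition gives the second claim. \qed
\end{proof}

The next two lemmas are stated for $H$ and $V$. By Fact \ref{fadr} they also hold for $F^T$ and $U$.

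\begin{lemma}\label{lesub}
Let $P=P_V$. For $0\le m\le n$, integers $1\le a\le n$, and $0<\epsilon\le1/2$,

(i) $\rank((I-P)XP)\le3r$;

(ii) $(I-\Pi_m)P\Pi_m$ has at most $Cr\log n\log(1/\epsilon)$ singular values above $\epsilon$;

(iii) $|\tr(\Pi_mP)-m/2|\le3a+Cr\log(2n/a)\log(2n\kappa(H)/a)$.
\end{lemma}
\begin{proof}
Let $P_0=\diag(I_k,O)$, so that $HP_0$ and $P$ have the same range. The matrix $(I-P_0)XP_0$ has rank at most two. Thus $XHP_0$ differs from $HP_0XP_0$ by rank at most $r+2$, which gives (i). Consequently $\dr(P)\le6r$. Lemma \ref{ledecay} with $a=1$ now gives (ii), since the omitted row has rank at most one.

For (iii) we first bound the trace from below, and we may assume $m>a$. The matrix $Z^{n/2}$ is a Chebyshev polynomial in $X$. Hence $Z^{n/2}{\bf w}_i=\pm{\bf w}_i$ and $\|P_0{\bf w}_i\|^2=1/2$. Put $\theta=\sqrt{a/n}$. The squared singular values of $P_0\Pi_{m-a}$ are at most $1$ and sum to $(m-a)/2$. So at least $(m-a)/2-a$ of them are at least $\theta^2$.

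Apply Lemma \ref{ledecay} to $HP_0$, which has $\dr(HP_0)\le r+4$, with $\epsilon=\theta^2/(2\kappa(H))$. Let $\nu$ be the resulting count. We obtain a subspace of the range of $\Pi_{m-a}$, of dimension at least $(m-a)/2-a-\nu$, on which
\[
\|P_0{\bf y}\|\ge\theta\|{\bf y}\|,\qquad
\|(I-\Pi_m)HP_0{\bf y}\|\le\epsilon\|H\|\,\|{\bf y}\|\le\theta\|HP_0{\bf y}\|.
\]
Its image under $HP_0$ has the same dimension and lies in the range of $P$. Every unit vector ${\bf v}$ of the image has $\|\Pi_m{\bf v}\|^2\ge1-\theta^2$. Therefore $\tr(\Pi_mP)\ge m/2-3a-\nu$. Reversing the order of the eigenvectors gives the same bound for $I-\Pi_m$, with $n-m$ in place of $m$. Since $\tr P=n/2$, part (iii) follows. \qed
\end{proof}

\begin{lemma}\label{levol}
Let $P=P_V$, let $Y$ be symmetric, and put $\phi(t)=\log\vol(e^{tY}V)$. Then $\phi'(0)=\tr(YP)$ and $\phi''(0)=\|YP-PY\|_F^2$. If $Y=g(X)$ and $g$ has Lipschitz constant $\Lambda$, then for all real $t$
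\[
\phi(t)\le t\tr(YP)+3r\Lambda^2t^2.
\]
\end{lemma}
\begin{proof}
Differentiating $\frac12\log\det(V^Te^{2tY}V)$ gives the two identities. The same computation gives $\phi''(t)=\|YP_t-P_tY\|_F^2$, where $P_t$ projects orthogonally onto the range of $e^{tY}V$.

Let $Y=g(X)$. For a subspace $\mathcal V$ with orthogonal projector $P$, the rank of $(I-P)XP$ is $\dim(\mathcal V+X\mathcal V)-\dim\mathcal V$. Applying $e^{tY}$ to $\mathcal V$ preserves this number, because $e^{tY}$ commutes with $X$. So $\|XP_t-P_tX\|_F^2\le6r$ by Lemma \ref{lesub}(i). Comparing the two commutators entrywise in the basis $({\bf w}_i)$ gives $\phi''(t)\le6r\Lambda^2$. \qed
\end{proof}

\subsection{Block bidiagonal inputs}

From here to the end of Section \ref{slow} we write $A$, $U$ and $V$ in the basis $({\bf w}_i)$. This changes neither $M$ nor the singular values of $A$. Split the indices into $L$ consecutive blocks of size $b$, so that $n=Lb$. Fix $\eta=2^{-8}$ and a real parameter $K$. We assume $L,b,K\ge C$. Call the pair $(F,H)$ {\em balanced} if
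\[
|\tr(\Pi_mP)-m/2|\le\eta b\quad\text{for all $m$ and for $P=P_U,P_V$.}
\]

\begin{theorem}\label{thdet}
Let $A$ be block lower bidiagonal, with diagonal blocks of norm at most $16$ and subdiagonal blocks of norm at most $16K$. Suppose $(F,H)$ is balanced and
\begin{equation}\label{eqL}
6rL^2\log K\le\eta^5n.
\end{equation}
Then $|\det M|\le K^{8\eta n}$.
\end{theorem}
\begin{proof}
Let $J$ be the diagonal matrix that equals $\min(\max(j,\eta L),(1-\eta)L)$ on block $j$. It jumps by one after the index $jb$ for $\eta L\le j<(1-\eta)L$. For these $j$,
\[
x_{jb+\eta b}-x_{jb}\ge(\pi\eta/L)\sin(\pi\eta)\ge\eta^2/L.
\]
Let $g$ start at $\eta L$, rise linearly by one on each of the intervals $[x_{jb},x_{jb+\eta b}]$, and be constant elsewhere. Its Lipschitz constant is at most $L/\eta^2$. The diagonal matrix $J-g(X)$ has at most $\eta n$ nonzero entries, all in $[0,1]$. Summation by parts and balance give
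\[
|\tr(g(X)(P_U-P_V))|\le L\cdot2\eta b=2\eta n.
\]
Apply Lemma \ref{levol} with $t=\pm\log K$, and then (\ref{eqvol}) and (\ref{eqL}). This yields
\[
\vol(K^JU)\vol(K^{-J}V)\le K^{2\eta n}K^{2\eta n}\exp(6rL^2\eta^{-4}\log^2K)\le K^{5\eta n}.
\]

In $A'=K^{-J}AK^J$ all but at most $2\eta L$ subdiagonal blocks have been divided by $K$. So $\sigma_1(A')\le32K$, and $\sigma_i(A')\le32$ for $i>2\eta n$. Finally $M=(K^JU)^TA'(K^{-J}V)$, and (\ref{eqvol}) gives $|\det M|\le32^kK^{7\eta n}\le K^{8\eta n}$. \qed
\end{proof}

\section{Limits of using structured multipliers}\label{slow}

We now construct inputs for which a correction of rank $O(b)$ makes the determinant much larger than Theorem \ref{thdet} allows. This forces a tiny singular value.

Define $R$ as follows. If $i$ lies in the second half of a block $j<L$, then $R{\bf e}_i={\bf e}_{i+b/2}$. Otherwise $R{\bf e}_i=0$. Define $\widetilde R$ in the same way, but include $j=L$ and read indices modulo $n$. Then $R^2=0$ and $\rank(\widetilde R-R)=b/2$. In particular $\kappa(I+KR)\le(1+K)^2$.

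Let $O_1$ and $O_2$ be block diagonal, with $2L$ independent Haar orthogonal blocks of size $b$ in all.

\subsection{Two estimates of negative moments}

\begin{lemma}\label{lehaar}
Let $O$ be a $b\times b$ Haar orthogonal matrix, let $m'\le m\le b$, and let $0<p\le(m-m'+1)/4$. Then $\E\vol(O_{m,m'})^{-p}\le e^{Cpb}$.
\end{lemma}
\begin{proof}
The volume has the law of $\vol(G_{m,m'})/\vol(G)$ for a Gaussian $b\times m'$ matrix $G$. The numerator is a product of independent $\chi_d$ variables with $m-m'<d\le m$. The denominator is at most the product of the $m'$ column norms, which are independent $\chi_b$ variables.

Recall that $\E\chi_d^{2t}=2^t\Gamma(d/2+t)/\Gamma(d/2)$. By Stirling's formula and Jensen's inequality, $\E\chi_d^{-2p}\le(C/d)^p$ for $p\le d/4$ and $\E\chi_b^{2p}\le(Cb)^p$ for $p\le b$. By Cauchy--Schwarz the expectation is at most $\prod_{d=1}^b(C^2b/d)^{p/2}\le(C^2e)^{pb/2}$. \qed
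\end{proof}

By invariance, the lemma also holds for $W^TOW'$, where $W$ and $W'$ are fixed and have $m$ and $m'$ orthonormal columns.

\begin{lemma}\label{leaff}
Let $f$ be a real polynomial that is affine in each of $m$ independent variables, all uniform on $[1,2]$. If $\beta$ is a nonzero coefficient of $f$, then $\E|f|^{-1/4}\le C^m|\beta|^{-1/4}$.
\end{lemma}
\begin{proof}
For one variable, $\E|u+v\xi|^{-1/4}\le C\max(|u|,|v|)^{-1/4}$. Indeed, if $|u|\ge4|v|$, then $|u+v\xi|\ge|u|/2$, and otherwise we integrate $|\xi+u/v|^{-1/4}$. Integrate out the variables in turn, each time keeping whichever of $u$ and $v$ contains the chosen monomial. \qed
\end{proof}

\subsection{Hard inputs for any distribution of multipliers}

\begin{theorem}\label{thlow}
Let $n$ be a power of two, $r\ge1$, $\lambda\ge C$, and $N=n/r\ge C\lambda$. Take any probability distribution on the pairs of real nonsingular $n\times n$ matrices $F,H$ with $\dr(F),\dr(H)\le r$. Then there is a real matrix $A$ with $\kappa(A)\le e^\lambda$ such that, with probability at least $1-e^{-n}$,
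\[
\kappa(F)\kappa(H)\ge\exp\Bigl(\frac{c\sqrt{N\lambda}}{\log(N/\lambda)}\Bigr)
\qquad\text{or}\qquad
\gamma(FAH)\ge\exp(c\sqrt{N\lambda}).
\]
\end{theorem}
\begin{proof}
Put $K=e^{\lambda/3}$. Let $L$ be the largest power of two not exceeding $c_1\sqrt{N/\lambda}$, for a small constant $c_1$. Then (\ref{eqL}) holds, and the hypotheses make $K$, $L$ and $b$ large. Let $D_1,\dots,D_4$ be diagonal, with independent entries uniform on $[1,2]$, and set
\[
A=D_1O_1D_2(I+KR)D_3O_2D_4.
\]
This matrix has the form required in Theorem \ref{thdet}. Also $\|A\|\ge1$ and $\kappa(A)\le16(1+K)^2\le e^\lambda$. By Fubini's theorem it suffices to fix $(F,H)$ and prove the claim for this random $A$.

We may assume that the first alternative fails. Then
\[
L\log L\,\bigl(\log L+\log(\kappa(F)\kappa(H))\bigr)\le2c_1N.
\]
For small $c_1$, Lemma \ref{lesub}(iii) with $a=\eta b/8$ shows that $(F,H)$ is balanced. Hence $|\det M|\le K^{8\eta n}$. Let $\widetilde M$ be obtained from $M$ by replacing $R$ with $\widetilde R$. We bound $|\det\widetilde M|$ from below by finding one large term in its Cauchy--Binet expansion.

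{\em Rows of $U$ and $V$.} Let $V_{\mathcal T}$ consist of the rows of $V$ in a $k$-set $\mathcal T$. The numbers $(\det V_{\mathcal T})^2$ define a probability distribution on these sets, and
\[
\E\exp(2t|\mathcal T\cap[1,m]|)=\vol(e^{t\Pi_m}V)^2.
\]
By Lemma \ref{levol}, the count $|\mathcal T\cap[1,m]|$ has mean $\tr(\Pi_mP_V)$ and variance $\|(I-\Pi_m)P_V\Pi_m\|_F^2$. By Lemma \ref{lesub}(ii) with $\epsilon=1/n$, the variance is at most $Cr\log^2n$. Chebyshev's inequality shows that the probability of a deviation above $\eta b$ at some $m=jb$ is at most
\[
CLrb^{-2}\log^2n\le Cn^{-1/2}\log^2n\le1/2.
\]
So we can fix $\mathcal T$ such that $(\det V_{\mathcal T})^2\ge2^{-n-1}$ and each count $|\mathcal T\cap[1,jb]|$ is within $2\eta b$ of $jb/2$. Fix such a set $\mathcal S$ for $U$ as well. Let $s_j$ and $t_j$ be the numbers of elements of $\mathcal S$ and $\mathcal T$ in block $j$.

{\em A minor of $I+K\widetilde R$.} Put $f_j=b/4+\sum_{i\le j}(t_i-s_i)$. Then $f_0=f_L$, $|f_j-b/4|\le4\eta b$, and $|t_j-b/2|\le4\eta b$. Therefore the integers
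\[
g_j=t_j-f_j=s_j-f_{j-1}
\]
satisfy $0\le g_j\le b-f_j-f_{j-1}$.

The matrix $I+K\widetilde R$ is a direct sum of $n/2$ copies of $\left(\begin{smallmatrix}1&0\\K&1\end{smallmatrix}\right)$. Each copy joins a source index in a block to a target index in the cyclically next block. Choose $f_j$ copies with sources in block $j$. Put their sources in a set $\mathcal T'$ and their targets in a set $\mathcal S'$. Then put $g_j$ unused indices of block $j$ in both sets. The sets $\mathcal S'$ and $\mathcal T'$ have the block counts $s_j$ and $t_j$. In the minor with rows $\mathcal S'$ and columns $\mathcal T'$, each chosen copy contributes $K$. Every other copy contributes a principal minor, equal to $1$. The minor thus has absolute value at least $K^{n/4-4\eta n}$.

{\em Comparison of the determinants.} The determinant of $\widetilde M$ is affine in each diagonal entry of $D_1,\dots,D_4$. By Cauchy--Binet, one of its coefficients is
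\[
\det U_{\mathcal S}\,\det(O_1)_{\mathcal S,\mathcal S'}\,
\det(I+K\widetilde R)_{\mathcal S',\mathcal T'}\,
\det(O_2)_{\mathcal T',\mathcal T}\,\det V_{\mathcal T}.
\]
The minors of $O_1$ and $O_2$ are products of independent square Haar minors. Apply Lemma \ref{leaff}, Lemma \ref{lehaar} with $p=1/4$, and Markov's inequality. With probability at least $1-e^{-n}$ we get
\[
|\det\widetilde M|\ge e^{-Cn}K^{n/4-4\eta n}\ge K^{n/8}|\det M|.
\]
The difference $\widetilde M-M$ has rank at most $b/2$ and norm at most $16K$. If $M$ is nonsingular, it follows that $(1+16K/\sigma_k(M))^{b/2}\ge K^{n/8}$. In every case, then,
\[
\sigma_k(M)\le K^{-L/8}\le\exp(-c_1\sqrt{N\lambda}/48).
\]
For $c\le c_1/96$, Fact \ref{fared} gives the second alternative. \qed
\end{proof}

\subsection{One hard input for all multipliers}

With a shorter chain we can make the failure probability small enough for a union bound over all multipliers.

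\begin{theorem}\label{thall}
Let $n$ be a power of two, $r\ge1$, $N=n/r$, $C\le\lambda\le\log n$, and $N\lambda^2\ge C\log^4n$. Then there is a real $n\times n$ matrix $A$ with $\kappa(A)\le e^\lambda$ such that
\[
\kappa(F)\,\kappa(H)\,\gamma(FAH)\ge\exp\bigl(c(N\lambda^2/\log n)^{1/3}\bigr)
\]
for all real nonsingular $F$ and $H$ with $\dr(F),\dr(H)\le r$.
\end{theorem}
\begin{proof}
Put $K=e^{\lambda/3}$. Let $L$ be the largest power of two not exceeding $c_1(N/(\lambda\log n))^{1/3}$, and put $h=\eta b/L$. Choose first $c_1$ small and then the constant in the hypotheses large. Then $K$, $L$ and $b$ are large, (\ref{eqL}) holds, and
\begin{equation}\label{eqh}
K^L\ge n,\qquad h\ge C_1r\log n\cdot L\log K,
\end{equation}
where $C_1$ is as large as we need. Set $A=O_1(I+KR)O_2$, so that $1\le\|A\|\le2K$ and $\kappa(A)\le e^\lambda$.

Since $\gamma\ge1$, we only have to treat the pairs with $\kappa(F),\kappa(H)\le K^L$. Fix one. By (\ref{eqh}) and Lemma \ref{lesub}, both projectors $P=P_U,P_V$ have the following properties for all $m$. First, $|\tr(\Pi_mP)-m/2|\le h$. Second, $(I-\Pi_m)P\Pi_m$ has at most $h$ singular values above $\tau=K^{-2L}$. In particular the pair is balanced, and $|\det M|\le K^{8\eta n}$.

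{\em Localization.} Let $P_j$ be the $j$th diagonal block of $P$, and let $P^\circ=\diag(P_j)_j$. Each block row of $P-P^\circ$ has a left piece and a right piece. Each piece is within $\tau$ of a matrix of rank at most $h$. So $P-P^\circ$ is within $2L\tau$ of a matrix of rank at most $2\eta b$. It follows that
\begin{equation}\label{eqloc}
P_U^\circ AP_V^\circ=UMV^T+Y+Y',\qquad\rank Y\le4\eta b,\quad\|Y'\|\le12LK\tau\le K^{-L}.
\end{equation}

Moreover $\tr P_j\ge b/2-2h$. The number $\tr(P_j-P_j^2)$ is the sum of the squared Frobenius norms of the two pieces, so it is at most $2(h+n\tau^2)\le3h$. The eigenvalues of $P_j$ below $1/2$ thus sum to at most $6h$. Hence at least $m=b/2-8h$ eigenvalues are at least $1/2$. Put $m'=m-4h$. Let $U_j$ consist of $m$ top orthonormal eigenvectors of $(P_U)_j$, and let $V_j$ consist of $m'$ top orthonormal eigenvectors of $(P_V)_j$.

{\em A large triangular minor.} The $j$th subdiagonal block of $A$ is $KQ_jQ_j'$. Here $Q_j$ consists of the first $b/2$ columns of block $j+1$ of $O_1$, and $Q_j'$ consists of the last $b/2$ rows of block $j$ of $O_2$. If $W_j$ is an orthonormal basis for the range of $Q_j'V_j$, then almost surely
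\[
v_j:=\vol(U_{j+1}^TQ_jQ_j'V_j)=\vol(U_{j+1}^TQ_jW_j)\vol(Q_j'V_j).
\]
Apply Lemma \ref{lehaar} with $p=h$, first to $Q_j$ given $Q_j'$, and then to $Q_j'$. The $v_j$ are independent, so $\E\prod_{j<L}v_j^{-h}\le e^{Chn}$. With probability at least $1-e^{-hn}$ we therefore have $\prod_{j<L}v_j\ge e^{-Cn}$. Assume this event.

Replace $U_{j+1}$ by $m'$ orthonormal combinations of its columns, chosen so that $v_j$ is unchanged. Assemble $U_2,\dots,U_L$ into a matrix $\widehat U$ and $V_1,\dots,V_{L-1}$ into a matrix $\widehat V$, each placed in the rows of its own block. Then $\widehat M=\widehat U^TA\widehat V$ is block upper triangular, of order $k'=(L-1)m'\ge k-b$. Thus
\begin{equation}\label{eqbig}
|\det\widehat M|\ge e^{-Cn}K^{n/2-b}.
\end{equation}

By the choice of the eigenvectors, $\widehat U=P_U^\circ U'$ and $\widehat V=P_V^\circ V'$ with $\|U'\|,\|V'\|\le2$. Suppose that $\sigma_k(M)\ge K^{-L/8}$. Then (\ref{eqloc}) gives $\sigma_{i+4\eta b}(\widehat M)\le8\sigma_i(M)$ for $i\le k'-4\eta b$. This comparison omits at most $b$ singular values of $\widehat M$, each at most $2K$. It omits at most $2b$ singular values of $M$, each at least $K^{-L/8}$. Hence
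\[
|\det\widehat M|\le(2K)^b\,8^k\,K^{n/4}|\det M|\le e^{Cn}K^{b+n/4+8\eta n}.
\]
For large $K$ and $L$ this contradicts (\ref{eqbig}). We conclude that
\begin{equation}\label{eqprob}
\Pr\{\sigma_k(P_UAP_V)\ge K^{-L/8}\}\le e^{-hn}.
\end{equation}

{\em The union bound.} For each projector $P$ in question, write $XP-PX=Y_1Y_2^T$ with $n\times6r$ factors whose entries lie in $[-2,2]$. These factors determine the entries of $P$ in the positions $(i,i')$ with $x_i\ne x_{i'}$. At most $2n$ other entries remain. Distinct eigenvalues differ by at least $n^{-2}$. So $P$ depends on at most $14rn$ parameters in $[-2,2]$, with Lipschitz constant at most $n^C$.

Take one projector from each occupied cell of a sufficiently fine grid. We get a $K^{-L}$-net of our set of projectors, lying inside that set, of size at most $(nK^L)^{Crn}$. By (\ref{eqh}) and (\ref{eqprob}), some $A$ satisfies $\sigma_k(P_UAP_V)<K^{-L/8}$ for all pairs from the net. For this $A$ and every pair $(F,H)$ in question,
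\[
\sigma_k(M)\le K^{-L/8}+4K^{1-L}\le2K^{-L/8}.
\]
Now apply Fact \ref{fared} and note that $L\log K\ge c(N\lambda^2/\log n)^{1/3}$. \qed
\end{proof}

\section{Supporting GENP with Gaussian circulant blocks}\label{sup}

In this section $n=qN$, where $q$ and $N\ge4$ are powers of two, and $k$ is arbitrary. Split the original coordinates into $q$ consecutive segments of length $N$. Let $G_1$ and $G_2$ be $q\times q$ block matrices with $N\times N$ circulant blocks, whose $2nq$ parameters are independent standard real Gaussian variables. Let $T$ be the permutation matrix whose columns list the first halves of all the segments and then their second halves. Our multipliers are
\begin{equation}\label{eqFH}
F=T^TG_1,\qquad H=G_2T.
\end{equation}

Each $G_i$ commutes with the direct sum of the cyclic shifts of the segments, and this sum differs from $Z$ by rank at most $q$. The matrix $ZT-TZ$ has at most $2q$ nonzero columns. So Fact \ref{fadr} gives $\dr(F),\dr(H)\le8q$. For $q=1$ we have two Gaussian circulant matrices, and $\dr(F)=\dr(H)=0$.

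\subsection{Weighted Fourier matrices and diagonal scaling}

Let $\omega=e^{2\pi\sqrt{-1}/N}$ and $V_d=N^{-1/2}(\omega^{jt})_{0\le j<N,\,0\le t<d}$. For $\ell\in\mathbb R^N$ with mean $\bar\ell$, write $e^\ell=\diag(e^{\ell_j})_j$ and
\[
\Phi_d(\ell)=\log\vol(e^\ell V_d)-d\bar\ell,\qquad\Phi=\Phi_{N/2}.
\]

\begin{lemma}\label{lefour}
(i) $\Phi_d(\ell)\ge0$ for $0\le d\le N$, and $\Phi_d(\ell)\ge(2d/N)\Phi(\ell)$ for $d\le N/2$.

(ii) For every integer $s$ with $1\le s\le N/4$,
\[
\log\sigma_{N/2}(e^\ell V_{N/2})\ge\bar\ell-\frac{3(\Phi(\ell)+N)}s-5s\log\frac{6N}s-\log(2N).
\]
\end{lemma}
\begin{proof}
(i) The ratio $\vol(e^\ell V_{d+1})/\vol(e^\ell V_d)$ is the distance from column $d$ to the span of columns $0,\dots,d-1$. It is at most the distance to the span of columns $1,\dots,d-1$. That distance is the preceding ratio, because the unitary matrix $\diag(\omega^j)_j$ shifts the columns. So $\Phi_d$ is concave in $d$. Also $\Phi_0=\Phi_N=0$.

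(ii) Assume $\bar\ell=0$, and put $d=N/2$ and $\theta=\log(6N/s)$. Identify the index $j$ with the point $\omega^j$. The $i$th nearest other point to a given one lies at distance at least $2i/N$. So for any $m$ points $y$ different from $x$,
\begin{equation}\label{eqprod}
m!\,(2/N)^m\le\prod_y|x-y|\le2^m.
\end{equation}

The minor of $V_d$ on the even points has absolute value $2^{-d/2}$. The Lagrange polynomial of an even point $x$ takes the value $-2x/(d(y-x))$ at an odd point $y$. Exchange $s$ even points for $s$ odd ones. By Cauchy's determinant formula and (\ref{eqprod}), the absolute value of the minor is multiplied by
\[
\Bigl(\frac2d\Bigr)^s\frac{\prod_{\{x,x'\}}|x-x'|\prod_{\{y,y'\}}|y-y'|}{\prod_{x,y}|x-y|}
\ge\Bigl(\frac{2(s-1)!}{N^s}\Bigr)^s\ge e^{-s^2\theta}.
\]
By rotation, the same holds with the parities interchanged.

Consider the two parity classes and all the sets obtained from them by such exchanges. Let $\ell(\mathcal T)$ denote the sum of $\ell$ over a set $\mathcal T$. A volume is at least the absolute value of any maximal minor. So every set of this family satisfies
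\[
\ell(\mathcal T)\le\beta:=\Phi(\ell)+N+s^2\theta.
\]
The family is closed under complements and $\bar\ell=0$. Hence $|\ell(\mathcal T)|\le\beta$.

Let $\mathcal X$ consist of $s$ even points with the smallest values of $\ell$, and let $\mathcal Y$ consist of $s$ odd points with the largest values. Averaging over the odd points gives $\ell(\mathcal Y)\ge-\beta$. Exchanging $\mathcal X$ for $\mathcal Y$ gives $\ell(\mathcal X)\ge\ell(\mathcal Y)-2\beta\ge-3\beta$. Argue likewise for the odd points. We obtain a set $\mathcal B$ of $2s$ points outside which $\ell\ge-3\beta/s$.

Let $f$ be a polynomial of degree below $d$, let $x\in\mathcal B$, and put $u(z)=\prod_{y\in\mathcal B\setminus\{x\}}(z-y)$. The polynomial $zu(z)f(z)$ has degree below $N$ and no constant term. So its values at the $N$ points sum to zero. By (\ref{eqprod}),
\[
|f(x)|\le\frac{N^{2s-1}}{(2s-1)!}\sum_{z\notin\mathcal B}|f(z)|\le e^{2s\theta}\sum_{z\notin\mathcal B}|f(z)|.
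\]
Thus the Euclidean norm of all the values of $f$ is at most $2Ne^{2s\theta}$ times the norm of its values outside $\mathcal B$. It follows that $\sigma_d(e^\ell V_d)\ge e^{-3\beta/s-2s\theta}/(2N)$, which is (ii). \qed
\end{proof}

Apply the unitary matrix $V_N$ in each segment and group the coordinates by frequency. In this section ``block diagonal'' now means having $N$ diagonal blocks of size $q$. The complex matrices with circulant blocks turn into exactly the block diagonal matrices. We also write $e^\ell$ for $\diag(e^{\ell_j}I_q)_j$.

Fix $k$ with $1\le k<n$. Let $B$ be the matrix $G_1AG_2$ in the new coordinates. Let $V$ and $V_\perp$ be the images of the first $k$ and the last $n-k$ columns of $T$. Then $M=V^*BV$ is the block $(FAH)_{k,k}$. Up to permutations and unitary diagonal factors,
\begin{equation}\label{eqsum}
V=\bigoplus_{a=1}^qV_{d_a},\qquad V_\perp=\bigoplus_{a=1}^qV_{N-d_a},\qquad\sum_ad_a=k.
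\end{equation}
By the choice of $T$, all $d_a\le N/2$ if $k\le n/2$, and all $N-d_a\le N/2$ if $k\ge n/2$. When $M$ is nonsingular, let $S$ be its Schur complement in $FAH$, and put
\[
\Gamma=VM^{-1}V^*,\qquad\Sigma=B-B\Gamma B=V_\perp SV_\perp^*.
\]

\begin{lemma}\label{lescale}
Let $K_0\ge2$. Suppose that $V^*(I+\Delta_1)^{-1}B(I+\Delta_2)V$ is nonsingular for all complex block diagonal $\Delta_1,\Delta_2$ of norm at most $1/K_0$. Then there are $\ell,\ell'\in\mathbb R^N$ such that
\[
\|e^\ell\Gamma e^{\ell'}\|\le2N^2K_0,\qquad\|e^{-\ell'}\Sigma e^{-\ell}\|\le2N^2K_0.
\]
\end{lemma}
\begin{proof}
Let $W$ be the linear map $({\bf x},{\bf y})\mapsto({\bf v},{\bf w})$ given by
\[
{\bf v}=\Gamma{\bf y}-\Gamma B{\bf x},\qquad{\bf w}=\Sigma{\bf x}-(I-B\Gamma){\bf y}.
\]
Then ${\bf v}$ lies in the range of $V$, $V^*{\bf w}=0$, and $B({\bf v}+{\bf x})={\bf w}+{\bf y}$. View $W$ as a $2N\times2N$ array of $q\times q$ blocks $W[i,j]$. Give the edge $j\to i$ the weight $\|W[i,j]\|$.

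Suppose that the weights along some simple cycle have geometric mean $\mu>2NK_0$. By scaling top singular vectors, choose nonzero vectors ${\bf z}_j$ on the cycle such that $\|W[i,j]{\bf z}_j\|=\mu\|{\bf z}_i\|$ for each of its edges. Set ${\bf z}_j=0$ elsewhere, and multiply the ${\bf z}_j$ by independent uniform phases.

A uniform point of the unit circle lies in a given disc of radius $\epsilon<1$ with probability at most $\epsilon/2$. For a cycle edge $j\to i$, condition on all phases except that of ${\bf z}_j$, and project $(W{\bf z})_i$ onto the line spanned by $W[i,j]{\bf z}_j$. This shows that $\|(W{\bf z})_i\|<\mu\|{\bf z}_i\|/(2N)$ has probability at most $1/(4N)$. So for some choice of the phases, $\|(W{\bf z})_i\|\ge K_0\|{\bf z}_i\|$ for all $i$.

Write ${\bf z}=({\bf x},{\bf y})$. Then ${\bf x}=\Delta_2{\bf v}$ and ${\bf y}=\Delta_1{\bf w}$ for some block diagonal $\Delta_i$ of norm at most $1/K_0$. Hence $B(I+\Delta_2){\bf v}=(I+\Delta_1){\bf w}$. Here ${\bf v}\ne0$, since otherwise ${\bf w}=0$ and ${\bf z}=0$. As $V^*{\bf w}=0$, this contradicts the hypothesis.

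Thus the edge lengths $\log(2NK_0/\|W[i,j]\|)$ admit no negative cycle. Shortest path potentials give numbers $\pi_i$ with $\|W[i,j]\|\le2NK_0e^{\pi_i-\pi_j}$. Take $\ell=-\pi$ on the first $N$ indices and $\ell'=\pi$ on the last $N$. Every block of the two scaled matrices then has norm at most $2NK_0$. \qed
\end{proof}

\subsection{The upper bound and the threshold}

\begin{theorem}\label{thup}
Let $n=qN$, where $q$ and $N\ge4$ are powers of two. Let $A$ be a real nonsingular $n\times n$ matrix, let $0<\delta\le1/2$, and put $\lambda=\log(n\kappa(A)/\delta)$. With probability at least $1-\delta$ the multipliers (\ref{eqFH}) satisfy $\kappa(F),\kappa(H)\le(n/\delta)^C$ and
\[
\gamma(FAH)\le e^{C\psi},\qquad\psi=\lambda+\sqrt{N\lambda\log(2+N/\lambda)}.
\]
\end{theorem}
\begin{proof}
The polynomial $\det G_1\det G_2\prod_{k<n}\det(FAH)_{k,k}$ has degree at most $4n^2$ in at most $n^2$ Gaussian parameters. It is nonzero by Lemma \ref{lenonzero}. By Lemma \ref{lezero} and Markov's inequality, two things hold with probability at least $1-\delta$. First, $\|G_i\|\le2n/\sqrt\delta$. Second, the polynomial stays nonzero under all perturbations of $G_1,G_2$ that have complex circulant blocks and norm at most $(\delta/n)^C$.

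A block diagonal matrix can be made singular by a block diagonal perturbation whose norm is its least singular value. So $\kappa(G_i)\le(n/\delta)^C$, and $\kappa(B)\le e^{C\lambda}$. Moreover the hypothesis of Lemma \ref{lescale} holds for every $k<n$, with $K_0=(n/\delta)^C$.

Fix $k<n$ and take $\ell,\ell'$ from that lemma. Put $K_1=2N^2K_0$ and $\tau=\bar\ell+\bar\ell'$. Multiply the nonzero singular values of each scaled matrix, and use $\|M\|\le\|B\|$ and $\|S^{-1}\|\le\|B^{-1}\|$. This gives
\begin{align}
\vol(e^\ell V)\vol(e^{\ell'}V)&\le(K_1\|B\|)^k,\label{equ1}\\
\vol(e^{-\ell}V_\perp)\vol(e^{-\ell'}V_\perp)&\le(K_1\|B^{-1}\|)^{n-k}.\label{equ2}
\end{align}

Let $k\le n/2$. By (\ref{eqsum}) and Lemma \ref{lefour}(i), these two inequalities imply
\[
\tau+\frac2N\bigl(\Phi(\ell)+\Phi(\ell')\bigr)\le\log(K_1\|B\|),\qquad-\tau\le\log(K_1\|B^{-1}\|).
\]
Adding them shows that $\Phi(\ell),\Phi(\ell')\le CN\lambda$.

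Apply Lemma \ref{lefour}(ii). Take $s=N/4$ if $N\le C\lambda$, and $s=\lceil\sqrt{N\lambda/\log(N/\lambda)}\,\rceil$ otherwise. Since all $d_a\le N/2$, we obtain $\sigma_k(e^\ell V)\ge e^{\bar\ell-C\psi}$, and likewise for $\ell'$. Therefore
\[
\|M^{-1}\|\le\frac{K_1}{\sigma_k(e^\ell V)\sigma_k(e^{\ell'}V)}\le K_1e^{-\tau+2C\psi}\le K_1^2\|B^{-1}\|e^{2C\psi}.
\]

For $k>n/2$, interchange the roles of (\ref{equ1}) and (\ref{equ2}). The same argument, applied to $V_\perp$, $-\ell$ and $-\ell'$, gives $\|S\|\le K_1^2\|B\|e^{2C\psi}$. Fact \ref{fagrowth} then bounds $\|M^{-1}\|$. In both cases $\|B\|\,\|M^{-1}\|\le e^{C\psi}$ with a larger $C$. The case $k=n$ is the bound on $\kappa(B)$. \qed
\end{proof}

\begin{corollary}\label{cothr}
Let $n$ range over the powers of two, and let $1\le r(n)\le n$. Random real multipliers with $\dr(F),\dr(H)\le r(n)$ that support GENP in the sense of Definition \ref{defsup} exist if and only if
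\[
\liminf_{n\to\infty}\frac{r(n)\log n}n>0.
\]
\end{corollary}
\begin{proof}
Suppose the lower limit is positive. Use (\ref{eqFH}) with $q$ the largest power of two not exceeding $r(n)/8$. Then $n/q=O(\log n)$, and Theorem \ref{thup} gives polynomial bounds.

Otherwise put $\lambda=\log n$ and $N=n/r(n)$, so that $N/\lambda\to\infty$ along a subsequence. There $\sqrt{N\lambda}/(\lambda\log(N/\lambda))\to\infty$. Hence both alternatives of Theorem \ref{thlow} exceed every fixed power of $n$. \qed
\end{proof}

\begin{corollary}\label{coprod}
Let $n$ range over the powers of two. Suppose each of $F$ and $H$ is a nonsingular product of at most $m$ real Toeplitz or Hankel matrices or their inverses, with any joint distribution. If $(F,H)$ supports GENP, then $m=\Omega(n/\log n)$. If $m$ is fixed, $\kappa(F)$ and $\kappa(H)$ are polynomially bounded, and $n$ is large, then some $A$ with $\kappa(A)\le C$ has $\gamma(FAH)\ge\exp(c\sqrt{n/m})$ with probability at least $1-e^{-n}$.
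\end{corollary}
\begin{proof}
By Fact \ref{fadr} we can take $r=4m$. Apply Corollary \ref{cothr}, and Theorem \ref{thlow} with a constant $\lambda$. \qed
\end{proof}

\section{Conclusions}

For general real inputs of order $n=2^p$ and condition number at most $n$, Toeplitz-like random multipliers support GENP only from displacement rank of order $n/\log n$, and Gaussian circulant blocks attain this order. Little of the structure is left at that rank. Thus the successful tests of \cite{PQY13} cannot be turned into a guarantee for all well conditioned inputs by using both sides or by combining a few structured factors. This does not conflict with those tests, since our inputs are specially built and our constants are large.

The lower bounds do not cover Toeplitz inputs. Nor do they cover fast multipliers of large displacement rank, such as circulant matrices interleaved with random diagonal matrices. Two quantitative questions remain. For $\lambda$ of order $\log n$, the exponents in Theorems \ref{thlow} and \ref{thup} differ by a factor of order $\sqrt{\log(N/\lambda)}$. For multipliers chosen with knowledge of the input, we have only shown that the power of $n/r$ in the exponent lies between $1/3$ and $1/2$.

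\bigskip
\noindent{\bf\LARGE Appendix}
\appendix

\section{The distance from a Gaussian point to an algebraic variety}

We use the inequality of Carbery and Wright \cite{CW01}. For a nonzero real polynomial $p$ of degree at most $j$ in a standard Gaussian vector, it states that
\[
\Pr\{|p|\le\alpha\}\le Cj(\alpha/\|p\|_2)^{1/j},\qquad\|p\|_2=(\E p^2)^{1/2}.
\]

\begin{lemma}\label{lezero}
Let $f$ be a nonzero real polynomial of degree at most $D$ in $m$ variables, and let ${\bf g}$ be a standard real Gaussian vector. With probability at least $1-\delta$, $f$ has no complex zero within distance $c\delta/(D^2\sqrt m)$ of ${\bf g}$.
\end{lemma}
\begin{proof}
Almost surely $f({\bf g})\ne0$. Let ${\bf u}$ be an independent copy of ${\bf g}$, and put $\rho=\delta/(2D\sqrt m)$. Condition on ${\bf u}$ and on the component of ${\bf g}$ orthogonal to ${\bf u}$. The resulting complex line contains at most $D$ zeros of $f$. So $t\mapsto f({\bf g}+t{\bf u})$ has a root with $|t|\le\rho$ with probability at most $D\rho\,\E\|{\bf u}\|\le\delta/2$. By Markov's inequality, with probability at least $1-\delta$ the point ${\bf g}$ is such that this event has probability at most $1/2$ over ${\bf u}$. Fix such a point.

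Write $f({\bf g}+{\bf z})/f({\bf g})=1+\sum_{j\ge1}p_j({\bf z})$, with $p_j$ homogeneous of degree $j$. By Vi\`ete's formulas, $|p_j({\bf u})|\le(D/\rho)^j/j!$ with probability at least $1/2$. The Carbery--Wright inequality then gives $\|p_j\|_2\le(CD/\rho)^j$.

If $p_j=\sum_\alpha c_\alpha{\bf z}^\alpha$, its top Hermite component shows that $\|p_j\|_2^2\ge\sum_\alpha\alpha!\,c_\alpha^2$. By Cauchy--Schwarz, $|p_j({\bf z})|\le\|p_j\|_2\|{\bf z}\|^j$ for all complex ${\bf z}$. Hence $\sum_j|p_j({\bf z})|\le1/2$ for $\|{\bf z}\|\le\rho/(3CD)$. \qed
\end{proof}

\section{Nonsingularity of the leading blocks}

\begin{lemma}\label{lenonzero}
For nonsingular $A$, the multipliers (\ref{eqFH}), and $1\le k<n$, the determinant of $(FAH)_{k,k}$ is a nonzero polynomial in the parameters of $G_1$ and $G_2$.
\end{lemma}
\begin{proof}
Work in the frequency coordinates of Section \ref{sup}. It suffices to find complex block diagonal $G_1,G_2$ for which $V^*G_1AG_2V$ is nonsingular. Let $\Omega$ be block diagonal, with every block equal to the unitary Fourier matrix of order $q$. By (\ref{eqsum}), each row of $\Omega V$ has squared norm $k/n$, and each row of $\Omega V_\perp$ has squared norm $1-k/n$.

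Consider the $2n$ columns of $Y_1=(A~|~I)$ and the $2n$ rows of $Y_2=\diag(\Omega V,\Omega V_\perp)$. Give the first $n$ indices the weight $k/n$ and the others the weight $1-k/n$. The total weight is $n$. Any set of columns of $Y_1$ has rank at least the size of its larger part, hence at least its weight. Any set of rows of $Y_2$ has rank at least its squared Frobenius norm, which is its weight.

Edmonds' intersection theorem \cite{E70} states that two matroids with rank functions $\rho_1,\rho_2$ have a common independent set of size $\min_{\mathcal J}(\rho_1(\mathcal J)+\rho_2(\mathcal J^c))$. Here this minimum is $n$. So by Cauchy--Binet, $\det(Y_1DY_2)$ is a nonzero polynomial in the entries of a diagonal matrix $D$. Thus $(AD'\Omega V~|~D''\Omega V_\perp)$ is nonsingular for some nonsingular diagonal $D'$ and $D''$. Multiplying on the left by $(V~|~V_\perp)^*(D''\Omega)^{-1}$ gives a block triangular matrix. Its leading block shows that $G_1=(D''\Omega)^{-1}$ and $G_2=D'\Omega$ will do. \qed
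\end{proof}

\end{document}
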